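# The Price of Pessimism from a Training Oracle in RLHF with General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline Reinforcement Learning from Human Feedback (RLHF) under a general preference model. Ye et al. (2024) showed that pessimism over a version space finds an $\epsilon$-approximate Nash policy from $O(C\log|\mathcal P|/\epsilon^2)$ comparisons, where $C$ is a prompt-averaged coverage coefficient. We ask whether this guarantee can be obtained by training preference models, with any losses that are convex in the predictions. It cannot, and we determine the price. With $K$ responses and $Q$ training runs, the optimal sample complexity, uniformly in the KL coefficient $\eta$, is

$$\widetilde\Theta\!\left(\frac{C\,K^2\log^3|\mathcal P|}{\epsilon^4\log^2 Q}\right)$$

for $Q$ ranging from polynomial to nearly exponential in $\log|\mathcal P|$. A new algorithm based on randomly perturbed refitting attains this rate. For fixed $\eta$ and a large response space, we show that the additional training runs improve on the plug-in guarantee by at most a logarithmic factor.

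## 1 Introduction

*Reinforcement Learning from Human Feedback* (RLHF) adapts a language model to pairwise judgments of its responses. These judgments need not come from any reward function. A general treatment therefore fits a preference model $P(x,a^1,a^2)$, the probability that response $a^1$ beats response $a^2$ on prompt $x$, and seeks the equilibrium of a KL-regularized game (Munos et al., 2024).

Ye et al. (2024) give two algorithms for learning this equilibrium from a fixed dataset. The first guards against the worst pair of an opponent and a plausible model in a class $\mathcal P$. Its coverage coefficient averages over prompts before taking the worst model. The second subtracts a pointwise bonus and pays for the worst model separately at each prompt. They observe that the first has the better guarantee, while bonuses and biased training targets are easier to approximate in practice.

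This leaves a question: *how much of the version-space guarantee can be recovered by training models?* We formalize training as follows.

**Definition 1 (Training Oracle).** The input is a finite list of triples $(x_i,a_i^1,a_i^2)$ and convex losses $\psi_i:[0,1]\to\mathbb R\cup\{+\infty\}$ that are finite on $(0,1)$. The oracle returns

$$\operatorname*{argmin}_{P\in\mathcal P}\ \sum_i\psi_i\big(P(x_i,a_i^1,a_i^2)\big),$$

with ties broken by a fixed order on $\mathcal P$. The returned model can be evaluated anywhere.

This covers maximum likelihood, weighted least squares, synthetic labels, linearly biased targets and ensembles of these. Against a *frozen* opponent, the value of a policy is linear in $P$, so one call finds a pessimistic model (Xie et al., 2021), and the statistical rate is preserved (Appendix A.3). In the game, the opponent chooses its reply separately at each prompt, and the model and the opponent must be found together.

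**Table 1.** Comparisons needed for gap $\epsilon$, with $L=\log|\mathcal P|$ and $\eta\ge1$. The pointwise coefficients $\widetilde C$ and $C_{\rm uni}$ can be far larger than $C$. The last two rows hold in the ranges given in Section 4.

| Method | Access to $\mathcal P$ | Comparisons |
|---|---|---|
| Version space (Ye et al., 2024) | joint search over models and opponents | $O(CL/\epsilon^2)$ |
| Bonus (Ye et al., 2024) | pointwise uncertainty | $O(\widetilde CL/\epsilon^2)$ |
| Plug-in (Zhang et al., 2026) | one call | $O(\eta^3C_{\rm uni}L/\epsilon)$ |
| This paper, worst-case $\eta$ | $Q$ calls | $\widetilde\Theta\big(CK^2L^3/(\epsilon^4\log^2Q)\big)$ |
| This paper, $K\ge\eta$ | $Q$ calls | $\widetilde\Theta(\eta^2CL/\epsilon^2)$ |

Our contributions are the following.

- We give an oracle-efficient algorithm under prompt-averaged coverage whose guarantee does not depend on $\eta$. To our knowledge it is the first.
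- We prove a lower bound that matches it, up to a logarithmic factor, simultaneously in the sample size, coverage, number of responses, class size and number of calls. In particular, the rate $n^{-1/2}$ necessarily becomes $n^{-1/4}$.
- We show that when responses are numerous, as they are for language models, pessimism built from this oracle has essentially no worst-case advantage over the plug-in equilibrium.

## 2 Problem Formulation

Prompts are drawn from $d_0$, and the response set $\mathcal A$ has at most $K\ge2$ elements. The reference policy $\pi_0$ has full support, and $\eta\ge1$. A preference model takes values in $[0,1]$ and satisfies $P(x,a,b)+P(x,b,a)=1$, so $A_P=P-\frac12$ is skew-symmetric. A policy in place of a response denotes an expectation over that response. The true model $P^*$ defines the game

$$J(\pi,\nu)=\mathbb E_{x\sim d_0}\big[P^*(x,\pi,\nu)-\eta^{-1}D_{\rm KL}(\pi\|\pi_0)+\eta^{-1}D_{\rm KL}(\nu\|\pi_0)\big].$$

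**Nash Equilibrium and Suboptimality.** The game has a unique equilibrium $(\pi_*,\pi_*)$ (Munos et al., 2024; Ye et al., 2024). Writing $A^*=A_{P^*}$, it is characterized by

$$\pi_*(a|x)\propto\pi_0(a|x)\,e^{\eta A^*(x,a,\pi_*)}.\tag{1}$$

By the Gibbs variational formula, the suboptimality $J(\pi_*,\pi_*)-\min_\nu J(\pi,\nu)$ equals $G(\pi):=G_{P^*}(\pi)$, where

$$G_P(\pi)=\eta^{-1}\,\mathbb E_x\Big[D_{\rm KL}(\pi\|\pi_0)+\log\sum_b\pi_0(b|x)\,e^{\eta A_P(x,b,\pi)}\Big].\tag{2}$$

At each prompt the bracket is convex in $\pi$. It is also nonnegative, because the opponent may copy $\pi$.

**Data and Function Approximation.** The dataset contains $n$ independent triples from $\mu=d_0\times\pi_D^1\times\pi_D^2$, each with a label $y\sim\mathrm{Ber}(P^*(x,a^1,a^2))$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\|\cdot\|_n$ for its empirical version.

**Assumption 1.** For known $L,C\ge1$, we have $P^*\in\mathcal P$, $|\mathcal P|\le e^L$, and

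$$\big(\mathbb E_x(P-P')(x,\pi_*,\nu)\big)^2\le C\,\|P-P'\|_\mu^2\qquad\text{for all }P,P'\in\mathcal P\text{ and all policies }\nu.$$

The coefficient of Ye et al. fixes $P'$ to be the maximum likelihood estimate (MLE) $\hat P$. Our upper bounds use only that case. Our hard instances satisfy the inequality for every pair.

**Learning Objective.** A *$Q$-call learner* receives the data, knows $\eta,\pi_0,C,L$, and can sample prompts. It accesses $\mathcal P$ through at most $Q$ adaptive calls to the training oracle and outputs a policy $\hat\pi$. All other computation, including solving games, is free. Its goal is to make $\mathbb E\,G(\hat\pi)$ small.

**Notations.** Throughout,

$$\gamma=\sqrt{CL/n},$$

and we assume $\gamma\le1$. Theorem 1 of Ye et al. gives $G(\hat\pi)\lesssim\sqrt{C(L+\log(1/\delta))/n}$ with probability $1-\delta$, so $\gamma$ is the benchmark for unrestricted access. The symbol $\lesssim$ hides absolute constants, and $\widetilde\Theta$ hides powers of $\log(1/\gamma)$. We set $\mathcal F=\{P-\hat P:P\in\mathcal P\}$, $f^*=P^*-\hat P$ and $\hat A=A_{\hat P}$.

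## 3 Offline Learning with a Training Oracle

### 3.1 Setup

For a difference of models $f$, define its *disagreement* at a policy $\pi$ by

$$D_f(\pi)=\mathbb E_x\max_b|f(x,b,\pi)|.$$

Equation (2) gives

$$|G(\pi)-G_{\hat P}(\pi)|\le D_{f^*}(\pi).\tag{3}$$

We therefore want a policy that is nearly an equilibrium of $\hat P$ and at which the unknown $f^*$ has small disagreement. Coverage guarantees that $\pi_*$ is such a policy.

The simplest candidate is the equilibrium $\pi_{\hat P}$ of the MLE. The stability argument of Zhang et al. (2026) gives the following baseline under Assumption 1.

**Proposition 1.** [Proof in Appendix A.3] $\ \mathbb E\,G(\pi_{\hat P})\le7(1+\eta)\gamma$.

To remove the dependence on $\eta$, we would like to find the plausible model with the largest disagreement. That is a convex *maximization* in the predictions, which the oracle does not perform.

### 3.2 Learning with Perturbed Refitting

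We instead ask the oracle for a plausible model that correlates with random noise placed on the replies to the current policy. The policy then moves to reduce that model's disagreement.

> **Algorithm 1: Equilibrium Learning with Perturbed Refitting**
>
> **Input:** the dataset and an ensemble size $M$. Set $T=\lceil2\gamma^{-2}\log K\rceil$ and $\lambda=(n/L)\sqrt{KL\gamma}$.
>
> Compute the MLE $\hat P$, and set $u_1(x,a)=\max\{-1,\eta^{-1}\log\pi_0(a|x)\}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\pi_t(a|x)\propto\pi_0(a|x)e^{-\eta u_t(x,a)}$.
> 2. Draw fresh unlabeled prompts $x'_1,\dots,x'_n$ and independent standard Gaussians $g_{i,l,b}$. For $i\le M$, define
> $$Z_{t,i}(f)=n^{-1/2}\sum_{l\le n}\sum_b g_{i,l,b}\,f(x'_l,b,\pi_t).$$
> 3. For each $i$, call the oracle to maximize $Z_{t,i}(f)-\lambda\|f\|_n^2$ over $f\in\mathcal F$. Let $V_t$ be the largest of the $M$ optimal values, attained by $f_t$.
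> 4. At each $x$, let $\nu_t(b|x)\propto\pi_0(b|x)e^{\eta\hat A(x,b,\pi_t)}$, and let $(\sigma_t,b_t)\in\{\pm1\}\times\mathcal A$ maximize $\sigma f_t(x,b,\pi_t)$. Set
> $$q_t(x,a)=\hat A(x,\nu_t,a)+\sigma_tf_t(x,b_t,a),\qquad u_{t+1}=u_t+\tfrac\gamma\eta(q_t-u_t).$$
>
> **Output:** $\hat\pi=\frac1T\sum_t\pi_t$.

Each call in step 3 is a least-squares fit with a linear bias on $O(nK^2)$ triples. The output can be evaluated at a new prompt by replaying step 4, using $O(TK^2)$ model evaluations.

**Theorem 1.** [Proof in Appendix A.2] Under Assumption 1, for every $\eta\ge1$ and $1\le M\le e^L$, Algorithm 1 makes $1+MT$ oracle calls and satisfies

$$\mathbb E\,G(\hat\pi)\lesssim\sqrt{\frac{KL\gamma}{\log(2M)}}=\left(\frac{CK^2L^3}{n\log^2(2M)}\right)^{1/4}.$$

**Key Ideas.** The oracle may never return the true model, but the true model competes in every call. If its disagreement is $\alpha$, it earns a score of order at least $\alpha\sqrt{\log(2M)}$. No model can earn much more than $\sqrt{KL\,D_f(\pi_t)}$. Hence the returned model has disagreement of order at least $\alpha^2\log(2M)/(KL)$. Mirror descent drives the average disagreement of the returned models down to $O(\gamma)$, which bounds $\alpha$.

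## 4 Limits of Learning with a Training Oracle

The argument above loses a square root and the factors $K$ and $L$. All three losses are necessary.

**Theorem 2.** [Proof in Appendix B] There are absolute constants $c_0,c>0$ with the following property. Let $K\ge5$, $\eta\ge2$, $Q\ge1$ and $r_0=\max\{\gamma,\,6\eta^{-1}\log\eta\}$. Suppose that

$$r_0\le c_0\qquad\text{and}\qquad\log(2Q)\log^2(1/r_0)\le c_0L.$$

Then for every $Q$-call learner there is an instance satisfying Assumption 1, with at most $K$ responses and a fixed tie-breaking order, on which

$$\mathbb E\,G(\hat\pi)\ge c\,\frac{\gamma}{r_0}\,\min\left\{1,\ \frac1{\log(1/r_0)}\sqrt{\frac{KLr_0}{\log(2Q)}}\right\}.$$

This holds even if the learner knows $\mu$ and its oracle inputs have unlimited size.

Under these hypotheses, the theorem has two consequences.

**Weak Regularization.** If $6\eta^{-1}\log\eta\le\gamma$, then $r_0=\gamma$. When $Q\ge4T^2$, Algorithm 1 can use $M\ge\sqrt Q$. Its bound, whenever it is below one, is then within a factor $O(\log(1/\gamma))$ of the lower bound. This gives the fourth row of Table 1.

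**Large Response Spaces.** If $K\ge\eta$, then $Kr_0\ge1$ and the minimum equals one. Thus

$$\mathbb E\,G(\hat\pi)\gtrsim\min\{1,\ \eta\gamma/\log\eta\}.$$

Together with Proposition 1, this gives the last row of Table 1. The version space removes the factor $\eta$ from the plug-in bound, whereas $\exp(\Theta(L/\log^2\eta))$ training runs can remove at most a factor $O(\log\eta)$.

**Key Ideas.** In the hard instances, one of two candidate responses is a Condorcet winner, and the learner only has to decide which. The other candidate has a small weakness on many prompts, each against a different random reply. The class also contains *decoys*, which make large errors on a small fraction of prompts and are therefore compatible with prompt-averaged coverage.

We show that for any convex losses, some decoy almost always fits at least as well as the truth. Hadamard sign patterns let a decoy use all replies at once, which produces the factor $K$. A learner could try to exclude decoys by penalizing large deviations. We prevent this by giving the true weaknesses heavy-tailed sizes, so that such a penalty also excludes the truth.

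## 5 Related Work

**Offline Learning in Games.** Unilateral coverage goes back to Cui and Du (2022) and Zhong et al. (2022). Zhang et al. (2023) and Ye et al. (2024) give information-theoretic version-space algorithms for general function classes. Liu et al. (2026) combine version spaces with mirror descent in games with private information. Zhang et al. (2026) prove a rate $O((\eta+\eta^3)C_{\rm uni}L/n)$ for the plug-in equilibrium. Their coefficient, like the bonus coefficient of Ye et al., takes the worst model separately at each prompt. Both pointwise bounds fail to vanish on our weakly regularized instances (Appendix B.3), so neither implies Theorem 1.

**Pessimism from Oracles.** The combination of a penalized oracle with mirror descent comes from Xie et al. (2021). Wang et al. (2024) obtain single-agent pessimism from classification oracles. Random perturbations have been used for exploration (Osband et al., 2016) and for offline pessimism (Nguyen-Tang and Arora, 2023). Measuring a class by fitting noise is the idea behind Rademacher penalties (Koltchinskii, 2001). Here the noise substitutes for the search over opponents.

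**Oracle Lower Bounds.** Brieden et al. (2001) show that polynomially many oracle calls approximate the diameter of a $d$-dimensional convex body only within a factor of order $\sqrt{d/\log d}$. Our factor $\sqrt{L/\log Q}$ has the same origin. Hazan and Koren (2016) prove limits of optimization oracles in online learning. Our construction must in addition handle arbitrary convex losses, respect coverage, and allow the queries to depend on informative data.

## 6 Conclusion

Version-space pessimism under general preferences cannot be reduced to model training without a polynomial loss in sample complexity. We identified that loss up to logarithmic factors, both uniformly in $\eta$ and for fixed $\eta$ with many responses.

Our bounds need not match when $KL\ll\eta\ll1/\gamma$. Algorithm 1 needs an upper bound on $C$ and enumerates the responses. The lower bound concerns black-box access, so it leaves room for methods that use the structure of $\mathcal P$ or objectives outside Definition 1.

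## Appendix A: Proofs for the Upper Bounds

### A.1 Estimation and Optimization Errors

**Lemma 1.** There is a data-dependent $\zeta\ge\|f^*\|_n^2$ with $\mathbb E\zeta\le6L/n$ such that $\|f^*\|_\mu^2\le2\zeta$ and, for all $f\in\mathcal F$,

$$\|f\|_\mu^2\le2\|f\|_n^2+\zeta,\qquad D_f(\pi_*)\le2\sqrt C\,\|f\|_\mu.$$

In particular, $\mathbb E D_{f^*}(\pi_*)\le7\gamma$.

*Proof.* The Hellinger affinity of $\mathrm{Ber}(p)$ and $\mathrm{Ber}(p')$ is at most $e^{-(p-p')^2/2}$. Writing $\Lambda$ for the log-likelihood, we obtain

$$\mathbb E\sum_{P\in\mathcal P}\exp\Big(\tfrac12\big(\Lambda(P)-\Lambda(P^*)\big)+\tfrac n2\|P-P^*\|_n^2\Big)\le e^L.$$

Keeping only the term $\hat P$ and applying Jensen's inequality gives $\mathbb E\|f^*\|_n^2\le2L/n$.

For a random variable $X\in[0,1]$, we have $\mathbb Ee^{-X}\le1-\mathbb EX/2\le e^{-\mathbb EX/2}$. Hence

$$\zeta'=\max_{P,P'}\big(\|P-P'\|_\mu^2-2\|P-P'\|_n^2\big)\ge0$$

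satisfies $\mathbb Ee^{n\zeta'/2}\le e^{2L}$, and so $\mathbb E\zeta'\le4L/n$. Taking $\zeta=\|f^*\|_n^2+\zeta'$ proves the norm bounds.

Since $f(x,\pi_*,\pi_*)=0$, both $\max_bf(x,b,\pi_*)$ and $\max_b(-f)(x,b,\pi_*)$ are nonnegative. Their sum therefore bounds $\max_b|f(x,b,\pi_*)|$. Each has expectation at most $\sqrt C\|f\|_\mu$, by Assumption 1 with $\nu$ playing the maximizer. Finally, $2\sqrt{12}\le7$. ∎

**Lemma 2.** Let $F_t=G_{\hat P}+D_{f_t}$. On every run, $\frac1T\sum_t\big(F_t(\pi_t)-F_t(\pi_*)\big)\le5\gamma$.

*Proof.* Fix a prompt. The corresponding term of $F_t$ is convex, and $q_t-u_t$ is a subgradient at $\pi_t$ up to an additive constant. The update is $\pi_{t+1}\propto\pi_te^{-\gamma(q_t-u_t)}$.

Since $|q_t|\le3/2$, $|u_1|\le1$ and $\gamma\le\eta$, induction gives $|u_t|\le3/2$. Thus $q_t-u_t$ takes values in $[-3,3]$. Hoeffding's lemma yields

$$\gamma\langle q_t-u_t,\pi_t-\pi_*\rangle\le D_{\rm KL}(\pi_*\|\pi_t)-D_{\rm KL}(\pi_*\|\pi_{t+1})+\tfrac92\gamma^2.$$

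By (1), $\pi_*\le\min\{1,e^\eta\pi_0\}$. The policy $\pi_1$ is this upper bound divided by its sum, which is at most $K$. Hence $D_{\rm KL}(\pi_*\|\pi_1)\le\log K\le T\gamma^2/2$. Sum over $t$ and average over prompts. ∎

### A.2 Proof of Theorem 1

Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. Put

$$\omega=\sqrt{KL\gamma},\qquad\alpha=\mathbb ED_{f^*}(\pi_\tau),\qquad\delta=\mathbb ED_{f_\tau}(\pi_\tau),\qquad v=\frac nL\,\mathbb E\|f_\tau\|_n^2.$$

**Disagreement of the returned models.** Since $G(\pi_*)=0$, (3) and Lemma 1 give $\mathbb EG_{\hat P}(\pi_*)\le7\gamma$. Lemma 1 also gives

$$\mathbb ED_{f_\tau}(\pi_*)\le2\gamma\sqrt{2v+6}\le\gamma(v+5).$$

By Lemma 2,

$$\mathbb EG_{\hat P}(\pi_\tau)+\delta\le\gamma(v+17).\tag{4}$$

Both terms on the left are nonnegative.

**Lower bound on the score.** Define

$$\hat D_t(f)=\frac1n\sum_l\max_b|f(x'_l,b,\pi_t)|,\qquad S_t(f)^2=\frac1n\sum_{l,b}f(x'_l,b,\pi_t)^2.$$

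Because $|f|\le1$, we have $\hat D_t(f)^2\le S_t(f)^2\le K\hat D_t(f)$. Given the past and the fresh prompts, $Z_{t,1}(f),\dots,Z_{t,M}(f)$ are independent $N(0,S_t(f)^2)$ variables.

Both $0$ and $f^*$ belong to $\mathcal F$, so $V_t\ge\max_i(Z_{t,i}(f^*))_+-\lambda\zeta$. Let $\kappa_M\gtrsim\sqrt{\log(2M)}$ be the expected positive part of the maximum of $M$ independent standard Gaussians. The fresh prompts are independent of $(f^*,\pi_t)$, so

$$\mathbb EV_\tau\ge\kappa_M\alpha-6\omega.\tag{5}$$

**Upper bound on the score.** Let $\Gamma_t=\max_{i,f}|Z_{t,i}(f)|/S_t(f)$, with $0/0=0$. A standard Gaussian satisfies $\mathbb Ee^{g^2/4}=\sqrt2$, so

$$\mathbb E\Gamma_t^2\le4\log(\sqrt2Me^L)\le10L.$$

Hoeffding's maximal inequality, applied conditionally on the past, gives

$$\mathbb E\max_f\big(\hat D_t(f)-D_f(\pi_t)\big)\le\sqrt{L/(2n)}\le\gamma.$$

Now $V_t\le\Gamma_tS_t(f_t)-\lambda\|f_t\|_n^2$. By Cauchy–Schwarz and (4),

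$$\mathbb EV_\tau\le\sqrt{10LK(\delta+\gamma)}-\omega v\le\omega\big(\sqrt{10(v+18)}-v\big).\tag{6}$$

**Conclusion.** Combining (5) and (6),

$$0\le\kappa_M\alpha\le\omega\big(6+\sqrt{10(v+18)}-v\big).$$

Nonnegativity forces $v\le28$. Since $\sqrt{10(v+18)}\le14+v$, we also get $\kappa_M\alpha\le20\omega$. Convexity of $G$, (3) and (4) now give

$$\mathbb EG(\hat\pi)\le\mathbb EG_{\hat P}(\pi_\tau)+\alpha\le45\gamma+20\omega/\kappa_M.$$

Because $\gamma\le1$ and $\log(2M)\le2L$, both terms are $O(\omega/\sqrt{\log(2M)})$. ∎

### A.3 Two Baselines

*Proof of Proposition 1.* We follow the stability argument of Zhang et al. (2026). Fix a prompt, and let $w=\pi_{\hat P}-\pi_*$ and $e_x=\max_b|f^*(x,b,\pi_*)|$. Applying (1) to both games,

$$\log(\pi_{\hat P}/\pi_*)=\eta(\hat Aw-f^*\pi_*)+\text{const}.$$

Take the inner product with $w$. The left side is at least $\|w\|_1^2$ by Pinsker's inequality, and $w^\top\hat Aw=0$. Hence $\|w\|_1\le\eta e_x$, so $\max_b|f^*(x,b,\pi_{\hat P})|\le(1+\eta)e_x$. Conclude with (3) and Lemma 1. ∎

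*A frozen opponent.* For comparison, we record the argument of Xie et al. (2021) in this setting. Fix $\nu$ and its best response $\pi^\circ$, and suppose the coverage inequality holds for the pair $(\pi^\circ,\nu)$. Write $f(\pi,\nu)=\mathbb E_xf(x,\pi,\nu)$, with $d_0$ known and finitely supported. Run the same policy update with

$$f_t\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{f(\pi_t,\nu)+\frac{\gamma n}L\|f\|_n^2\Big\},\qquad q_t(x,a)=-(\hat A+f_t)(x,a,\nu).$$

The proof of Lemma 2, Lemma 1 and the optimality of $f_t$ give

$$\begin{aligned}\mathbb E\big[J(\pi^\circ,\nu)-J(\hat\pi,\nu)\big]&\le5\gamma+\mathbb E(f^*-f_\tau)(\pi^\circ,\nu)+\mathbb E(f_\tau-f^*)(\pi_\tau,\nu)\\&\le\gamma\big(5+\sqrt{12}+\sqrt{2v+6}+6-v\big)\le17\gamma.\end{aligned}$$

## Appendix B: Proofs for the Lower Bound

### B.1 Hiding a Dense Pattern from Convex Losses

Let $B$ be an ordered set whose size $m$ is a power of two. Fix an integer $I\ge0$, and put $\theta_i=2^{-i}/4$ for $0\le i\le I$. The dictionary $\mathcal H\subset[-\frac14,\frac14]^B$ consists of:

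- the zero vector;
- the *spikes* $\pm\theta_ie_b$, where $e_b$ is a coordinate vector;
- the *blocks*, which equal $\pm\frac14$ times a row of a fixed $m\times m$ Hadamard matrix on an interval of $B$, and vanish elsewhere.

A *random spike* has a uniform position, a uniform sign, and level $i$ with probability proportional to $4^i$, all independent. A *gain* is a function $g(h)=\sum_bg_b(h(b))$, where each $g_b$ is finite and concave on $[-\frac14,\frac14]$ and $g_b(0)=0$.

**Lemma 3.** Let $g$ be a gain with $g\le1$ on $\mathcal H$, and let $0<\beta\le1/(144(I+1))$. A random spike $h$ satisfies

$$\mathbb Ee^{\beta g(h)}\le1+8(I+1)4^{-I}\beta^2/m.$$

*Proof.* Write $g_b(\pm\theta_i)=\pm c_{b,i}-w_{b,i}$. Concavity gives $w_{b,i}\ge0$, and the bound on spikes gives $|c_{b,i}|\le1+w_{b,i}$. Call $(b,i)$ *light* if $w_{b,i}\le1$. Define

$$\phi_{b,i}=\tfrac12\big(e^{\beta g_b(\theta_i)}+e^{\beta g_b(-\theta_i)}\big)-1,\qquad\Phi_b=\sum_{i=0}^I4^i\phi_{b,i}.$$

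Then $\mathbb Ee^{\beta g(h)}-1=\sum_b\Phi_b\big/\big(m\sum_i4^i\big)$. It suffices to prove $\sum_b\Phi_b\le8(I+1)\beta^2$.

*Step 1: one level.* Replace each value $g_b(\pm\theta_i)$ by its maximum with $-3$, and use $e^z\le1+z+z^2$ for $z\le1$.

If $(b,i)$ is light, neither value changes, so $\phi_{b,i}\le-\beta w_{b,i}+\beta^2(c_{b,i}^2+w_{b,i}^2)$. Otherwise the two truncated values lie in $[-3,1]$ and average at most $-1$, so $\phi_{b,i}\le-\beta+9\beta^2$. In both cases,

$$\phi_{b,i}\le\beta^2c_{b,i}^2\mathbf 1\{w_{b,i}\le1\}-\tfrac\beta2\min\{w_{b,i},1\}.\tag{7}$$

*Step 2: one coordinate.* Let $a_b=c_{b,0}^2\mathbf 1\{w_{b,0}\le1\}$, which is at most $4$. We claim that

$$\Phi_b\le2(I+1)\beta^2a_b-\tfrac\beta4\min\{w_{b,0},1\}.\tag{8}$$

If no level is light, this follows from (7). Otherwise let $i_0$ be the first light level. For $t\in[0,1]$, concavity gives $tg_b(\theta)\le g_b(t\theta)\le-tg_b(-\theta)$. Therefore

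$$4^ic_{b,i}^2\le4^{i_0}\big(|c_{b,i_0}|+w_{b,i_0}\big)^2\qquad(i\ge i_0).$$

If $i_0=0$, then (7) gives $\Phi_b\le2(I+1)\beta^2(a_b+w_{b,0}^2)-\beta w_{b,0}/2$, which implies (8). If $i_0\ge1$, then level $i_0-1$ is not light and $|c_{b,i_0}|+w_{b,i_0}\le3$. Hence

$$\Phi_b\le4^{i_0-1}\beta\big(36(I+1)\beta-\tfrac12\big)\le-\beta/4,$$

which again implies (8).

*Step 3: all coordinates.* Let $S$ be an interval, and let $c_S$ be the vector $(c_{b,0}\mathbf 1\{b\in S\})_b$. Its squared inner products with the Hadamard rows average $\|c_S\|_2^2$. Some block supported on $S$ therefore has gain at least $\|c_S\|_2-\sum_{b\in S}w_{b,0}$. This gain is at most one, so

$$\sum_{b\in S}a_b\ge4\quad\Longrightarrow\quad\sum_{b\in S}\min\{w_{b,0},1\}\ge1.$$

Scan $B$ in order, closing an interval as soon as its sum of $a_b$ reaches $4$. Each closed interval has sum less than $8$. By (8), it contributes at most $16(I+1)\beta^2-\beta/4\le0$ to $\sum_b\Phi_b$. The remaining interval has sum less than $4$ and contributes at most $8(I+1)\beta^2$. ∎

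For integers $N\ge s\ge1$, let $\mathcal S$ be the set of patterns $(h_1,\dots,h_N)\in\mathcal H^N$ with at most $s$ nonzero components.

**Lemma 4.** Suppose $k>0$ satisfies

$$s\ge1152\,k(I+1),\qquad(I+1)4^{-I}\le\frac{ms^2}{512\,kN}.$$

For any gains $g_1,\dots,g_N$ and independent random spikes $h_1^*,\dots,h_N^*$,

$$\Pr\Big(\sum_xg_x(h_x^*)>\max_{h\in\mathcal S}\sum_xg_x(h_x)\Big)\le e^{-k}.$$

*Proof.* Let $v_x=\max_{\mathcal H}g_x\ge0$, and let $X$ index the $s$ largest values. The maximum over $\mathcal S$ equals $\sum_{x\in X}v_x$. If $\min_{x\in X}v_x=0$, the event is empty. Otherwise rescale the gains so that this minimum is one, and put $\beta=8k/s$.

For $x\in X$, we always have $g_x(h_x^*)\le v_x$. Since $g_x(h)+g_x(-h)\le0$, we have $g_x(h_x^*)\le0\le v_x-1$ with probability at least $\frac12$. Thus

$$\mathbb Ee^{\beta(g_x(h_x^*)-v_x)}\le(1+e^{-\beta})/2\le e^{-\beta/4}.$$

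For $x\notin X$, Lemma 3 applies. By Markov's inequality, the probability is at most

$$\exp\big(-\beta s/4+8N(I+1)4^{-I}\beta^2/m\big)\le e^{-2k+k}.\qquad∎$$

### B.2 The Hard Instances

**Parameters.** Choose $r=2^{-\ell}\in[r_0,2r_0)$ with $\ell$ an integer, and set

$$k=\log(400Q),\quad s=\Big\lfloor\frac L{20\ell}\Big\rfloor,\quad N=\frac sr,\quad p=\frac{\gamma}{1000\,r},\quad\rho^2=\frac{10^{-5}L}{np}.$$

Then $p\le1$ and $\rho^2=\gamma r/(100C)\le r^2/100$. Taking $c_0$ small makes both $\ell$ and $L/(k\ell^2)$ as large as we wish. In particular, we may assume

$$s\ge\max\Big\{\frac L{40\ell},\,1152k(\ell+1)\Big\},\quad24L\le N\le L2^\ell,\quad\ell\le\frac L{100},\quad Q\le e^{L/8}.$$

Let $m$ be the largest power of two not exceeding $\min\{K-4,1/r\}$. Put $\xi=msr/(512k)\ge r$, and let $I$ be the least nonnegative integer with $(I+1)4^{-I}\le\xi$. Then $I\le\ell$, so Lemma 4 applies. By minimality of $I$, the smallest spike size $\Delta=\theta_I$ satisfies

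$$\Delta\ge\tfrac18\min\{1,\sqrt{\xi/\ell}\}\ge100r.\tag{9}$$

Also $|\mathcal H|\le1+2m(I+1)+2m^3\le2^{4\ell}$. Hence $|\mathcal S|\le\binom Ns|\mathcal H|^s\le e^{5\ell s}\le e^{L/4}$.

**Models.** There are $N$ *active* prompts, each of probability $p/N$. A further prompt carries the remaining probability, and all models equal $\frac12$ there.

The responses are two candidates $\{1,2\}$, the set $B$, and two further responses $O=\{o_1,o_2\}$. The reference policy is uniform. The behavior policies always compare $o_1$ with $o_2$.

For $j\in\{1,2\}$, write $\bar j=3-j$. Given $h\in\mathcal H^N$ and $z\in\{\pm1\}^N$, define $P_{j,h,z}=\frac12+A$ at an active prompt $x$ by

$$\begin{gathered}A(j,\bar j)=A(j,b)=r,\qquad A(b,\bar j)=h_x(b),\qquad A(b,b')=0,\\A(1,o)=A(2,o)=A(o,b)=\tfrac14,\qquad A(o_1,o_2)=\rho z_x,\end{gathered}$$

for $b,b'\in B$ and $o\in O$. The other entries follow by skew-symmetry, and all entries lie in $[-\frac14,\frac14]$.

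**Decoys.** For each $(j,h)\in\{1,2\}\times\mathcal S$, choose a set $Y_{j,h}$ of $\lceil e^{L/2}\rceil$ words in $\{\pm1\}^N$ such that:

1. any two of the chosen words, across all the sets, differ in at least $N/4$ positions;
2. each $Y_{j,h}$ meets every open halfspace that contains at least an $e^{-L/4}$ fraction of the cube.

Independent uniform words have these properties with positive probability, as in the ε-net argument of Haussler and Welzl (1987). There are at most $e^L-1$ words, so Hoeffding's inequality bounds the failure probability of the first property by $e^{2L-N/8}\le e^{-L}$. By the Sauer–Shelah lemma, halfspaces cut out at most $2^{(N+1)^2}$ subsets of the cube. The second property therefore fails with probability at most $2e^{L/4}\,2^{(N+1)^2}\exp(-e^{L/4})<\frac12$.

Fix such sets, and let

$$\mathcal P_0=\{P_{j,h,z}:j\in\{1,2\},\ h\in\mathcal S,\ z\in Y_{j,h}\}.$$

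**The true model.** Independently draw a uniform $j^*$, a uniform $z^*$, and random spikes $h_1^*,\dots,h_N^*$. Set $P^*=P_{j^*,h^*,z^*}$ and $\mathcal P=\mathcal P_0\cup\{P^*\}$. The tie-breaking order lists $\mathcal P_0$ in a fixed order, followed by $P^*$.

Call the instance *admissible* if $z^*$ differs from every decoy word in at least $N/4$ positions. This fails with probability at most $e^{L-N/8}\le1/400$.

**Lemma 5.** Every admissible instance satisfies Assumption 1.

*Proof.* We first show that $\pi_*(j^*|x)\ge1-r$ at active prompts. Suppose $\pi(j^*)\ge1-r$. Then $A^*(j^*,\pi)\ge0$, while every $a\ne j^*$ has

$$A^*(a,\pi)\le-r(1-r)+r/4\le-r/2.$$

The regularized best response to $\pi$ therefore puts mass at most $(m+4)e^{-\eta r/2}$ outside $j^*$. Since $m+4\le2/r$ and $\eta r\ge6\log\eta$,

$$(m+4)e^{-\eta r/2}\le r.\tag{10}$$

So the best-response map preserves $\{\pi:\pi(j^*)\ge1-r\}$. By Brouwer's theorem it has a fixed point there, which is $\pi_*$ by uniqueness.

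Now take distinct $P,P'\in\mathcal P$. At an active prompt, their rows indexed by $j^*$ differ entrywise by at most $2r$, plus $\frac14$ for each of the two that is a decoy with $h_x\ne0$. The true pattern $h^*$ does not enter this row. A decoy has $h_x\ne0$ on at most an $r$ fraction of active prompts. The mass of $\pi_*$ outside $j^*$ contributes at most $r/2$ more. Hence, for every $\nu$,

$$|\mathbb E_x(P-P')(x,\pi_*,\nu)|\le3pr=3\gamma/1000.$$

The separation of the words gives $\|P-P'\|_\mu^2\ge p\rho^2=10^{-5}L/n$. The coverage ratio is thus at most $0.9\,C$. ∎

### B.3 Proof of Theorem 2

Define the *decoy run* by giving the learner the same data and random seed, but answering its calls over $\mathcal P_0$. The data depend on the true model only through $z^*$. The entire decoy run is therefore independent of $(j^*,h^*)$.

**Step 1: the real run usually equals the decoy run.** Consider any call in the decoy run. On the models $P_{j,h,z}$, the negative of its objective has the form

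$$c_j+\sum_xg_x^j(h_x)+\langle a,z\rangle,$$

where each $g_x^j$ is a gain. This holds because the losses are convex, $h$ and $z$ affect different entries, and every function of $z_x\in\{\pm1\}$ is affine.

Let $h^\circ$ maximize $\sum_xg_x^{j^*}(h_x)$ over $\mathcal S$. Adding $P^*$ to the class leaves the answer unchanged if

$$\sum_xg_x^{j^*}(h_x^*)\le\sum_xg_x^{j^*}(h_x^\circ)\qquad\text{and}\qquad\langle a,z^*\rangle\le\max_{z\in Y_{j^*,h^\circ}}\langle a,z\rangle.\tag{11}$$

Condition on the decoy run and on $j^*$. By Lemma 4, the first inequality fails for some call with probability at most $Qe^{-k}=1/400$.

Let $E$ be the event that the second inequality fails for some call. Consider the null law under which all labels are fair coins. Under that law, $z^*$ is independent of the decoy run and of $j^*$. The words violating the second inequality form an open halfspace that misses $Y_{j^*,h^\circ}$. So $E$ has null probability at most $Qe^{-L/4}\le e^{-L/8}$.

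The KL divergence of the true joint law from the null law is at most $4np\rho^2=4\cdot10^{-5}L$. Data processing gives

$$\Pr(E)\le\frac{4\cdot10^{-5}L+\log2}{L/8}\le\frac1{400}.$$

Let $\mathcal E$ be the event that the instance is admissible and (11) holds for every call. Then $\Pr(\mathcal E)\ge0.99$. By induction on the calls, the two runs coincide on $\mathcal E$.

**Step 2: the output of the decoy run is exploitable.** Let $\pi$ be that output. At an active prompt, put

$$R=\max_aA^*(a,\pi)\ge0,\qquad W=\min\{R,\Delta\}.$$

The reply $j^*$ shows that $\pi(O)\le4R$, and the reply $o_1$ shows that $\pi(B)\le\frac12+2R$. Thus $\pi(1)+\pi(2)\ge\frac12-6R$.

Let $\chi$ indicate that the spike $h_x^*$ is positive. If $\chi=1$, replying with the spike's position gives $R\ge\Delta\pi(\bar j^*)-r-\pi(O)/4$. It follows that

$$\chi\Delta\,\pi(\bar j^*)\le2W+r,\qquad\Delta\big(\tfrac12-\pi(1)-\pi(2)\big)\le\tfrac32W.$$

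For $R\le\Delta$ these follow from the preceding bounds and $\Delta\le\frac14$. For $R>\Delta$ they are immediate.

Since $\pi$ is independent of $(j^*,h^*)$, we have $\mathbb E[\chi\,\pi(\bar j^*)]=\frac14\mathbb E[\pi(1)+\pi(2)]$. Combining the two inequalities gives

$$\Delta/8\le3\,\mathbb EW+r.$$

**Step 3: conclusion.** Let $\overline W\le\Delta$ be the average of $W$ over active prompts. By (10), $\eta^{-1}\log(m+4)\le r$. Formula (2) then gives $G(\pi)\ge p(\overline W-r)$. Using (9),

$$\mathbb E\big[G(\hat\pi)\mathbf 1_{\mathcal E}\big]\ge p\Big(\frac\Delta{24}-\frac r3-\frac\Delta{100}-r\Big)\ge\frac{p\Delta}{60}.$$

Since $G\ge0$, some admissible instance has $\mathbb EG(\hat\pi)\ge p\Delta/60$.

It remains to substitute the parameters. We have $p\gtrsim\gamma/r_0$, $s\gtrsim L/\ell$, $k\lesssim\log(2Q)$ and $\ell\lesssim\log(1/r_0)$. If $m=1/r$, then $\xi\ge\ell$ and (9) gives $\Delta\ge\frac18$. Otherwise $m\ge K/10$, and (9) gives

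$$\Delta\gtrsim\min\left\{1,\ \frac1{\log(1/r_0)}\sqrt{\frac{KLr_0}{\log(2Q)}}\right\}.$$

This proves the theorem. ∎

**Pointwise coverage of these instances.** Fix an active prompt and $b\in B$. Two decoys with index $\bar j^*$ and $h_x=\pm\frac14e_b$ differ by at least $(1-r)/2$ at $(x,b,\pi_*)$, so one of them differs from $\hat P$ there by a constant. Every pair of models satisfies $\|P-P'\|_\mu^2\le4p\rho^2\le L/n$. Taking the worst model separately at each prompt therefore gives $\widetilde C,\,C_{\rm uni}\gtrsim pn/L$. When $r_0=\gamma$, the probability $p$ is bounded below by a constant, so the bounds based on these coefficients are $\Omega(1)$, while Theorem 1 still applies.
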